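\documentclass[letterpaper, 10pt, onecolumn, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{\LARGE \bf On the Price of Unknown Structural Parameters:\\ Tight Smoothed Regret in Grey-Box Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In grey-box reinforcement learning, the dynamics are known up to $m$ structural parameters, such as the arrival and service rates of a queue. We determine what these parameters cost a learner that must collect its own data, when each parameter governs an independent, observed source of randomness. We give an algorithm whose regret over $T$ episodes, averaged over any distribution of the parameters with conditional densities at most $\rho$, is $\tilde{\mathcal O}(\min\{\rho m,\sqrt{mT}\})$, and we prove a lower bound that matches up to logarithmic factors. The algorithm does not know the distribution. The bound is independent of the state and action spaces, is polylogarithmic in the horizon, and requires no gap, coverage or generative model. Thus a typical parameter costs only polylogarithmically many episodes' worth of reward, however the parameters interact. The main tool is a dimension-free isolation inequality that holds simultaneously for all ways of allocating samples among the parameters. We illustrate the result on a queuing system with heterogeneous servers.
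\end{abstract}

\section{INTRODUCTION}

Many engineered systems have a huge state space and few unknowns. A queue with $G$ servers has more than $2^G$ states, yet its dynamics are fixed by $G+1$ rates. Shen et al.\ \cite{shen} formalized this as a Markov decision process (MDP) whose transition probabilities are known functions of $m$ structural parameters, each of which can be estimated directly from certain transitions. They showed that, given $n$ observations of every parameter, planning over the learned model estimates the optimal action values with error $\tilde{\mathcal O}(\beta^2Lm/\sqrt n)$. Here $\beta$ is the effective horizon and $L$ is a relative Lipschitz constant.

This leaves open what the unknown parameters actually cost. A service rate is observed only when its server is used, so the observations must be paid for. Moreover, a good policy may be found long before its value is known accurately, because a parameter matters to a decision only near a tie. Our goal is to \textit{determine the total reward that is lost, exploration included, because $m$ typical structural parameters are unknown}.

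We measure ``typical'' as in smoothed analysis. An adversary chooses the whole structure and nominal parameter values. Each parameter is then perturbed once, for instance uniformly over an interval of length $1/\rho$. With the return of an episode normalized to $[0,1]$ and $L$ fixed, we show that the optimal regret over $T$ episodes is
\[
\tilde\Theta\big(\min\{\rho m,\sqrt{mT}\}\big)
\]
(Theorems~\ref{thm:main} and~\ref{thm:lower}). The hidden factors are polylogarithmic in $m$, $T$ and the horizon. An $\epsilon$-optimal policy is found in $\tilde{\mathcal O}(\rho m/\epsilon)$ episodes, whereas worst-case parameters require order $m/\epsilon^2$.

\subsection*{Related Work}

Worst-case bounds are known for tabular \cite{azar,zjd}, linear \cite{wyf}, factored \cite{tqs} and exogenous \cite{wan} MDPs. Structure reduces the dimension in these bounds, but the sample complexity remains of order $\epsilon^{-2}$ and the regret of order $\sqrt T$. Fan and Glynn \cite{fg} developed an efficiency theory for evaluating Markov chains with known structure, without control. The standard Bayesian regret bounds for posterior sampling are also of order $\sqrt T$ \cite{orv,goo}, including the bound of Adler and Subramanian \cite{adler} for parametrized queuing models with average cost.

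Logarithmic regret is available on a fixed instance \cite{gl,opt,sj}, and a random perturbation makes a finite MDP nondegenerate almost surely \cite{bg}. These results are asymptotic or depend on the gaps of individual state-action pairs. In a large structured MDP, the smallest gap may be tiny at every parameter value.

Closest to our question is the work of Lai \cite{lai}, who showed that the Bayes regret of a multi-armed bandit under a regular prior is of order $\log^2T$. Atsidakou et al.\ \cite{atsidakou} proved finite-time versions. Their extension to linear bandits retains the expected inverse of the minimum gap. Our result differs from this line of work in the following aspects.

(1) In a multi-armed bandit, each decision involves one parameter. Here a policy may involve all of them nonlinearly, there may be infinitely many policies, and the observations that a policy produces depend on the unknown parameters. We know of no earlier bound in this generality that is linear in $m$ and polylogarithmic in $T$.

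(2) Our perturbation model comes from the smoothed analysis of running times \cite{st,bv,cy}, where near ties are controlled by isolation lemmas \cite{mvv,bv}. Those lemmas vary one coordinate at a time. We must control independent errors in all coordinates, with variances that depend on the parameter itself. Lemma~\ref{lem:iso} does this without losing a second factor of $m$, and is our main technical contribution.

Several ingredients are borrowed. Choosing exploration by minimizing a Gaussian width follows Wagenmaker, Katz-Samuels and Jamieson \cite{wkj}. Cutting off the poorly known part of a trajectory goes back to Kearns and Singh \cite{ks}. Our value estimate is a one-step correction \cite[Section~5.7]{vdv}. The use of contact sets is familiar from elliptic equations \cite{cc}.

\section{Preliminaries}

\textbf{Notations:} We write $C$ for absolute constants, and $Z$ for a standard Gaussian vector in $\R^m$. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors.

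We consider a discounted MDP $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ with arbitrary standard Borel state and action spaces, a known reward $R:\mathcal S\times\mathcal A\to[0,1]$, and a known initial distribution. Let $\beta=1/(1-\gamma)$. We denote by $V^\pi$ the expected discounted reward of policy $\pi$ from the initial distribution, and set $V^*=\sup_\pi V^\pi$.

We use three standard facts.

\textbf{(F1) Hypercontractivity} \cite{nelson}. Let $Z=\theta\xi+\sqrt{1-\theta^2}Z'$, where $\xi,Z'$ are independent standard Gaussian vectors. If $q>1$ and $r\ge1+\theta^2(q-1)$, then $\|\E[u(Z)\mid\xi]\|_q\le\|u(Z)\|_r$.

\textbf{(F2) Alexandrov's theorem} \cite[Section~6.4]{eg}. A function $\Psi$ on $\R^m$ is semiconvex if $\Psi+a\|y\|_2^2$ is convex for some $a$. It then has a second-order Taylor expansion almost everywhere, whose diagonal second derivatives we denote by $D_{ii}\Psi$. Two such functions have the same expansion almost everywhere on the set where they coincide, as one sees at a density point of that set. If $\Psi$ is convex in $y_i$ on a segment, with slopes in $[-a,a]$, then the integral of $D_{ii}\Psi$ along the segment is at most $2a$.

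\textbf{(F3) Convex comparison.} Let $w_1,\ldots,w_m$ be independent. Suppose each $w_i$ is either zero or the centered mean of at least $b_i$ i.i.d.\ variables in $[0,1]$. For convex $\varphi$ and $c\ge2$,
\[
\E\,\varphi(\pm w)\le\E\,\varphi\big((cZ_i/\sqrt{b_i})_{i\le m}\big).
\]
Indeed, a centered variable in $[-1,1]$ is dominated in convex order by a random sign, and a random sign is a conditional expectation of $Z_1/\E|Z_1|$. Replace the summands one at a time, and then add independent Gaussian noise.

\section{Problem Formulation}

The unknown parameter $\mu$ lies in $\Theta=I_1\times\cdots\times I_m$, where each $I_i\subseteq[0,1]$ is a nondegenerate closed interval. Parameter $\mu_i$ governs a \emph{source}, which emits symbols from a finite alphabet with known probabilities $p_i(\cdot\,;\mu_i)>0$. All draws are independent.

\begin{assumption}\label{as:structure}
The next state is generated from the current state-action pair by a known, possibly randomized procedure that makes at most $d$ draws from the sources. The procedure depends on $\mu$ only through the symbols drawn.
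\end{assumption}

\begin{assumption}\label{as:observe}
At each draw from source $i$, the learner observes $i$ and a function $X_i\in[0,1]$ of the symbol, with $\E X_i=\mu_i$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For some $L\ge1$, the first and second derivatives of $\log p_i$ in $\mu_i$ are bounded in absolute value by $L$ and $L^2$, respectively.
\end{assumption}

These correspond to the three structural assumptions of \cite{shen}. We additionally require independent sources that are observed whenever they are used, and a second derivative. Coins with biases in $[a,1-a]$ qualify with $L=1/a$.

The learner plays $T\ge2$ episodes. In each, it chooses a policy and runs it from the initial distribution for $h_0=\lceil\beta\log T\rceil$ steps. The normalized return is $Y=(1-\gamma)\sum_{h<h_0}\gamma^hr_h\in[0,1]$. Let $N_i$ be the number of draws from source $i$ in the episode, so that $\sum_iN_i\le H:=dh_0$. Define
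\[
J^\pi(\mu)=\E^\pi_\mu Y,\qquad J^*=\sup_\pi J^\pi,\qquad \Delta(\pi)=J^*(\mu)-J^\pi(\mu).
\]
Since $\gamma^{h_0}\le1/T$, we have $V^*-V^\pi\le\beta(\Delta(\pi)+1/T)$. The regret $\Reg_T(\mu)$ is the expected sum of $\Delta$ over the $T$ policies played.

The proofs use only the following description of an episode. There are at most $H$ draws, and the choice of the next source, the end of the episode and the payoff $Y\in[0,1]$ are determined by the earlier symbols and a random seed whose law is free of $\mu$. Finite-horizon problems with total reward in $[0,1]$ are therefore covered as well.

We call a probability density $q$ on $\Theta$ \emph{$\rho$-smooth} if, for each $i$, the conditional density of $\mu_i$ given the other coordinates is at most $\rho$. Necessarily $\rho\ge1$. The coordinates need not be independent, and the learner knows neither $q$ nor $\rho$.

\section{Exploration via Structural Parameters and Regret Analysis}

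We first prove the isolation inequality. We then show how an episode depends on the parameter, describe the algorithm, and analyze it one phase at a time.

\subsection{A dimension-free isolation inequality}

Let $f:\Theta\to\R$ be continuous. A triple $(\delta,g,u)\in\R\times\R^m\times\R^m$ \emph{supports $f$ at $\mu$} if $|g_i|\le u_i$ for all $i$ and
\begin{equation}\label{eq:support}
f(y)\ge f(\mu)-\delta+\sum_i\big[g_i(y_i-\mu_i)-u_i(y_i-\mu_i)^2\big]\quad\text{for all }y\in\Theta.
\end{equation}
Such triples form a convex set, and each $u_i$ may be increased freely.

In our application $f=J^*$, and a policy gives a supporting triple: $\delta$ is roughly its suboptimality, $g$ is its gradient, and $u_i$ measures how often it draws from source $i$. Playing a random policy for about $1/\sigma$ episodes leaves an error of about $\sqrt{\sigma/\E u_i}\,Z_i$ in $\mu_i$. The next lemma bounds the illusory gain that such errors can give to the random policy, even when it is chosen as a function of the errors.

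\begin{lemma}\label{lem:iso}
Let $\sigma>0$, $\lambda\ge1$ and $\iota\ge4$. There is a continuous function $\Xi:\Theta\to[0,\infty)$, depending only on $f,\sigma,\lambda,\iota$, with the following properties.
\begin{enumerate}
\item Let $\mu\in\Theta$. Let $(\delta,g,u)$ be a bounded measurable function of $Z$ whose values support $f$ at $\mu$ and satisfy $\sigma\le u_i\le\sigma e^\iota$. Then
\[
\lambda\sum_i\sqrt{\frac{\sigma}{\E u_i}}\;\big|\E[g_iZ_i]\big|\le\E\delta+\Xi(\mu).
\]
\item For every $\rho$-smooth $q$, we have $\E_{\mu\sim q}\Xi(\mu)\le C\lambda^3\iota^3\rho\,m\,\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Dividing $f,\delta,g,u$ by $\sigma$, we may assume $\sigma=1$. Write $\bar u_i=\E u_i\ge1$. Since $u_i\le e^{Z_i^2/4}$ whenever $Z_i^2>4\iota$,
\begin{equation}\label{eq:entropy}
\E[u_iZ_i^2]\le4\iota\bar u_i+\E[Z_i^2e^{Z_i^2/4}]=4\iota\bar u_i+2^{3/2}\le5\iota\bar u_i.
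\end{equation}
We will build the gain into an auxiliary value function $\Psi$, show that a large gain forces $\Psi$ to have large curvature, and bound the average curvature.

\textit{Step 1: the auxiliary function.} Let $\mathcal L$ be the set of polynomials $\ell(y)=a+\sum_i(c_iy_i-u_iy_i^2)$ such that
\[
\ell\le f\text{ on }\Theta,\qquad1\le u_i\le e^\iota,\qquad|c_i|\le3u_i,\qquad a\ge-\max|f|-3me^\iota.
\]
This set is nonempty, compact and convex. The right side of \eqref{eq:support} belongs to $\mathcal L$, after raising its constant term to the stated lower limit if necessary.

A \emph{rule} is a measurable map $Z\mapsto\ell_Z\in\mathcal L$. Given a rule, let $\phi_i(y_i)=\E[Z_i\,\partial_i\ell_Z(y)]$, which is affine in $y_i$. By \eqref{eq:entropy} and Cauchy--Schwarz, $\E[u_i|Z_i|]\le\sqrt{5\iota}\,\bar u_i$. Hence, for $y_i\in[0,1]$,
\begin{equation}\label{eq:phi}
|\phi_i|\le5\sqrt{5\iota}\,\bar u_i\le e^{2\iota},\qquad|\phi_i'|\le5\sqrt\iota\,\bar u_i.
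\end{equation}
Put $p=1+1/\iota$. On $[0,e^{2\iota}]$, the function $x^p$ is $10$-Lipschitz and satisfies $x-1\le x^p\le e^2x$. For $y\in\R^m$, define the score of a rule and the best score by
\[
\psi(y)=\E\,\ell_Z(y)+\lambda\sum_i\frac{|\phi_i(y_i)|^p}{\sqrt{\bar u_i}},\qquad\Psi(y)=\max_{\text{rules}}\psi(y).
\]
The rules form a weakly compact subset of a Gaussian $L^2$ space, and the score is a continuous function of $y$ and finitely many moments of the rule. So the maximum is attained, and $\Psi$ is continuous with at most quadratic growth. Each $\psi+\sum_i\bar u_iy_i^2$ is convex, so $\Psi$ is semiconvex.

Set $\Xi=(\Psi-f)_++\lambda m$. Property 1 follows from $x\le x^p+1$ and $\psi(\mu)\le\Psi(\mu)$. If a rule is optimal at $y\in\Theta$, then $\ell_Z\le f$ gives
\begin{equation}\label{eq:gain}
\Xi(y)\le e^2\lambda\Sigma+\lambda m,\qquad\text{where }\Sigma:=\sum_i\frac{|\phi_i(y_i)|}{\sqrt{\bar u_i}}.
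\end{equation}

\textit{Step 2: gain forces curvature.} Let $\Psi$ have a second-order expansion at $y\in\Theta$, and fix a rule that is optimal at $y$. We claim that
\begin{equation}\label{eq:curv}
\Sigma\le\tau\sum_i\Big(7+\frac{D_{ii}\Psi(y)}{\bar u_i}\Big),\qquad\text{where }\tau:=10\lambda\iota^2.
\end{equation}
Write $Z=\theta\xi+\sqrt{1-\theta^2}Z'$ as in (F1), with $\theta>0$ small. Let $\zeta_i=\pm\tau\xi_i/\sqrt{\bar u_i}$, taking the sign of $\phi_i=\phi_i(y_i)$. By dominated convergence,
\begin{equation}\label{eq:upper}
\E\,\Psi(y+\theta\zeta)=\Psi(y)+\frac{\theta^2\tau^2}{2}\sum_i\frac{D_{ii}\Psi(y)}{\bar u_i}+o(\theta^2).
\end{equation}
For each fixed $\xi$, the map $Z'\mapsto\ell_Z$ is itself a rule. Evaluating its score at $y+\theta\zeta$ and averaging over $\xi$ yields
\begin{equation}\label{eq:lower}
\E\,\Psi(y+\theta\zeta)\ge\E\,\ell_Z(y+\theta\zeta)+\lambda\sum_i\E\frac{|\Phi_i|^p}{\sqrt{U_i}},
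\end{equation}
where $U_i=\E[u_i\mid\xi]$ and $\Phi_i=\E[Z_i'\,\partial_i\ell_Z(y+\theta\zeta)\mid\xi]$.

Since $\E[\xi_i\mid Z]=\theta Z_i$ and $\E[\xi_i^2\mid Z]=1+\theta^2(Z_i^2-1)$,
\begin{equation}\label{eq:first}
\E\,\ell_Z(y+\theta\zeta)=\E\,\ell_Z(y)+\theta^2(\tau\Sigma-\tau^2m)+o(\theta^2).
\end{equation}
Next, $\partial_i\ell_Z(y+\theta\zeta)=\partial_i\ell_Z(y)-2\theta u_i\zeta_i$. We also have
\[
\E[Z_i'\mid Z]=\sqrt{1-\theta^2}\,Z_i,\qquad\E[\xi_iZ_i'\mid Z]=\theta\sqrt{1-\theta^2}\,(Z_i^2-1).
\]
Together with \eqref{eq:entropy}, these identities give
\[
|\E\Phi_i|\ge|\phi_i|-\theta^2\big(|\phi_i|+10\tau\iota\sqrt{\bar u_i}\big).
\]
Applying (F1) with $q=\iota$ and $r=1+\theta^2\iota$, we get
\[
\|U_i\|_\iota\le\|u_i\|_r\le\big(\bar u_ie^{\iota(r-1)}\big)^{1/r}\le\bar u_ie^{\theta^2\iota^2}.
\]
H\"older's inequality now gives
\begin{align}
\E\frac{|\Phi_i|^p}{\sqrt{U_i}}
&\ge\frac{|\E\Phi_i|^p}{(\E U_i^{\iota/2})^{1/\iota}}
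\ge\frac{|\E\Phi_i|^p}{\sqrt{\bar u_i}}\Big(1-\frac{\theta^2\iota^2}{2}\Big)\nonumber\\
&\ge\frac{|\phi_i|^p}{\sqrt{\bar u_i}}-\theta^2\Big(5\iota^2\frac{|\phi_i|}{\sqrt{\bar u_i}}+100\tau\iota\Big),\label{eq:second}
\end{align}
where we used $10+e^2\iota^2/2\le5\iota^2$. Substitute \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:lower} and compare with \eqref{eq:upper}. The constant terms cancel because the rule is optimal at $y$. The terms of order $\theta^2$ give
\[
\frac{\tau^2}{2}\sum_i\frac{D_{ii}\Psi(y)}{\bar u_i}\ge(\tau-5\lambda\iota^2)\Sigma-\tau^2m-100\lambda\tau\iota m\ge\frac\tau2\Sigma-\frac72\tau^2m.
\]
This proves \eqref{eq:curv}.

\textit{Step 3: the curvature is small on average.} For integers $0\le k\le2\iota$, let $\Psi_{i,k}$ be the best score among rules with $\bar u_i\le2^k$. It is semiconvex. By \eqref{eq:phi}, the function $\Psi_{i,k}+2^ky_i^2$ is convex in $y_i\in[0,1]$, with slopes at most $7\cdot2^k+50\lambda\sqrt{\iota2^k}$ in absolute value. Integrating first in $y_i$ and using (F2), we obtain
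\begin{equation}\label{eq:line}
\E_{y\sim q}\big(D_{ii}\Psi_{i,k}(y)\big)_+\le\rho\big(14\cdot2^k+100\lambda\sqrt{\iota2^k}\big).
\end{equation}
Given a rule that is optimal at $y$, let $k$ be the least integer with $\bar u_i\le2^k$. Then $\Psi(y)=\Psi_{i,k}(y)$ and $1/\bar u_i\le2^{1-k}$. By (F2), for almost every $y$ and every rule optimal at $y$,
\[
\frac{D_{ii}\Psi(y)}{\bar u_i}\le\sum_{0\le k\le2\iota}2^{1-k}\big(D_{ii}\Psi_{i,k}(y)\big)_+.
\]
The right side does not depend on the rule, and its mean is at most $C\lambda\iota\rho$ by \eqref{eq:line}. Combining this with \eqref{eq:gain} and \eqref{eq:curv} proves property 2.
\end{proof}

\subsection{Dependence of an episode on the parameter}

A \emph{stopped episode} is an episode that may be interrupted just before a draw, by a criterion that does not involve $\mu$. It records the seed and the symbols drawn so far.

\begin{lemma}\label{lem:taylor}
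Fix a policy. Let $h\in[0,1]$ be a function of a stopped episode that makes $N_i'$ draws from source $i$. Let $F(y)=\E_yh$, $g=\nabla F(x)$, and $u_i\ge L^2\E_xN_i'$. Then $|g_i|\le u_i$, and $(g\cdot v)^2\le\sum_iu_iv_i^2$ for all $v\in\R^m$. Moreover, for all $y\in\Theta$,
\[
|F(y)-F(x)-g\cdot(y-x)|\le\frac12\sum_iu_i(y_i-x_i)^2.
\]
\end{lemma}

\begin{proof}
Let $S_i$ be the sum of $\partial\log p_i(\cdot\,;x_i)$ over the draws from source $i$. Then $g=\E_x[hS]$ and $|S_i|\le LN_i'$. Also, $v\cdot S$ is a sum of martingale differences, with total variance at most $\sum_iu_iv_i^2$. This gives the first two claims.

Let $W$ be the likelihood ratio of $y$ to $x$, and let $D=W-1-S\cdot(y-x)$. From $W-1\ge\log W$ and Assumption~\ref{as:smooth},
\[
D\ge-\frac{L^2}{2}\sum_iN_i'(y_i-x_i)^2.
\]
Since $\E_xD=0$, the positive and negative parts of $D$ both have mean at most $\frac12\sum_iu_i(y_i-x_i)^2$. The quantity to be bounded is $|\E_x[hD]|$, so the result follows.
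\end{proof}

In particular, the functions $J^\pi$ are uniformly Lipschitz. Hence some finite set $\Pi$ of policies contains a $1/T$-optimal policy for every $\mu$. We restrict the learner to $\Pi$ and redefine $J^*$ as the maximum over $\Pi$. This changes each $\Delta(\pi)$ by at most $1/T$, which our bounds absorb. The size of $\Pi$ will not enter them.

From now on, let
\[
\iota=\lceil4\log(4mHLT)\rceil,\qquad\alpha=1/72,\qquad\lambda=5/\alpha.
\]
For a vector $n$ of observation counts, define the \emph{load} of an episode and its truncated mean by
\[
\Lambda_n=4L^2\iota^2\sum_i\frac{N_i}{n_i+1},\qquad K_n(\pi,x)=\E^\pi_x\min\{1,\Lambda_n\}.
\]
The \emph{$n$-trimmed episode} is stopped just before the first draw that would take the load above $1$. Let $N_i^\circ$ be its number of draws from source $i$. Note that $\min\{1,\Lambda_n\}$ is a function of the trimmed episode.

\begin{lemma}\label{lem:change}
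Suppose $x,y\in\Theta$ satisfy $(x_i-y_i)^2\le\iota/(n_i+1)$ for all $i$. For every policy and every function $h\in[0,1]$ of the $n$-trimmed episode,
\[
\E_yh\le3\E_xh+e^{-\iota}.
\]
\end{lemma}

\begin{proof}
Let $W$ be the likelihood ratio of $y$ to $x$, and let $v_i=L|x_i-y_i|$. Under $y$, a draw from source $i$ adds to $\log W$ a term of absolute value at most $v_i$ and mean at most $v_i^2/2$. By Hoeffding's lemma, its moment generating function at $a\ge1$ is at most $e^{a^2v_i^2}$. Trimming ensures $\sum_iN_i^\circ v_i^2\le1/(4\iota)$. The usual exponential supermartingale therefore gives $\E_yW^a\le e^{a^2/(4\iota)}$. Taking $a=2\iota$ yields $\mathbb P_y(W>e)\le e^{-\iota}$. Finally, $\E_y[h;\,W\le e]\le e\,\E_xh$.
\end{proof}

\subsection{The algorithm}

The algorithm runs in phases $j=0,1,\ldots$ until $T$ episodes have been played. In phase $j$, let $t=2^j$ and $\sigma=L^2/t$. The only object passed between phases is an estimate $\hat\Delta:\Pi\to[0,1]$ of $\Delta$, with minimum zero. Initially $\hat\Delta\equiv0$. As in \cite{shen}, we do not count the cost of computation.

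\textit{Step 1 (coverage).} For $k=1,\ldots,t$, let $n^k$ be the observation counts gathered so far in this step. Let $\tilde\mu^k$ be the corresponding sample means, projected onto $\Theta$, and arbitrary in $I_i$ if $n_i^k=0$. Play a policy $\pi_k$ that maximizes
\[
K_{n^k}(\pi,\tilde\mu^k)-\alpha\hat\Delta(\pi).
\]
Let $n$ and $\tilde\mu$ be the counts and estimates at the end of this step.

\textit{Step 2 (design).} For a vector of target sample sizes $b\in[1,1+tH]^m$, define
\begin{gather*}
F^\pi(y)=\E_y^\pi\Big[Y\Big(1-\Lambda_n-\sum_i\frac{N_i}{b_i}\Big)_+\Big],\qquad g^\pi=\nabla F^\pi(\tilde\mu),\\
u_i^\pi=L^2\,\E^\pi_{\tilde\mu}\min\{N_i^\circ,b_i\},\qquad\omega^\pi=\sum_i\frac{u_i^\pi}{b_i},\qquad
M^\pi(Z)=\lambda\sum_i\frac{g_i^\pi Z_i}{\sqrt{b_i}}+\lambda\omega^\pi-\hat\Delta(\pi).
\end{gather*}
All of these are continuous in $b$. Choose $b$ and a distribution $\nu$ on $\Pi$ to minimize
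\begin{equation}\label{eq:design}
\mathcal C(\nu,b)=\E_{\pi\sim\nu}\hat\Delta(\pi)+\E_Z\max_\pi M^\pi(Z)
\quad\text{subject to}\quad b_i\le1+\frac{\E_{\pi\sim\nu}u_i^\pi}{\sigma}\ \text{ for all }i.
\end{equation}
Play $32\iota t$ episodes with policies drawn independently from $\nu$.

\textit{Step 3 (correction).} If $b_i\ge2$ and Step~2 produced at least $\lceil b_i\rceil$ observations of source $i$, let $\hat\mu_i$ be the mean of the first $\lceil b_i\rceil$ of them. Otherwise let $\hat\mu_i=\tilde\mu_i$. Set
\[
\hat J^\pi=F^\pi(\tilde\mu)+g^\pi\cdot(\hat\mu-\tilde\mu),\qquad
\hat\Delta^+(\pi)=\min\Big\{1,\ \max_{\pi'}\hat J^{\pi'}-\hat J^\pi\Big\},
\]
and pass $\hat\Delta^+$ to the next phase.

After $T$ episodes, the algorithm outputs a policy $\hat\pi$ at which the current $\hat\Delta$ vanishes.

\subsection{Analysis of one phase}

Fix $\mu$ and a phase, and condition on the earlier phases. We have $t\le T$, and we analyze the last phase as though it were completed. For each step, we may assume that the symbols of each source are read in order from a fresh, independent i.i.d.\ sequence \cite[Section~4.6]{ls}.

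We measure the accuracy of $\hat\Delta$ by
\[
\eta=\max_\pi\Big(|\hat\Delta(\pi)-\Delta(\pi)|-\frac12\Delta(\pi)\Big)\in[0,1],
\]
and define $\eta^+$ in the same way from $\hat\Delta^+$. Thus
\begin{equation}\label{eq:eta}
\hat\Delta\le\frac32\Delta+\eta,\qquad\Delta\le2\hat\Delta+2\eta.
\end{equation}
Fix $\pi_0$ with $\hat\Delta(\pi_0)=0$. Since $\E_ZM^{\pi_0}\ge0$, both terms of $\mathcal C$ are nonnegative.

Let $\mathcal E$ be the event that, throughout Step~1 and at its end, the estimate of each $\mu_i$ based on $r$ observations has squared error at most $\iota/(r+1)$. By Hoeffding's inequality,
\begin{equation}\label{eq:bad}
\mathbb P(\mathcal E^c)\le2mtHe^{-\iota}\le T^{-2}.
\end{equation}
Finally, put
\[
\kappa(\pi)=K_n(\pi,\mu)+e^{-\iota},\qquad\chi=\frac1t\sum_{k=1}^tK_{n^k}(\pi_k,\mu)+e^{-\iota}.
\]
The first lemma says that, after Step~1, every policy that looks good is rarely trimmed.

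\begin{lemma}\label{lem:cover}
We have $\E\chi\le5\iota^3m\sigma$. On $\mathcal E$,
\[
\sum_{k=1}^t\hat\Delta(\pi_k)\le\frac{3t\chi}{\alpha},\qquad\kappa(\pi)\le3\alpha\hat\Delta(\pi)+9\chi\quad\text{for all }\pi.
\]
\end{lemma}

\begin{proof}
The term $K_{n^k}(\pi_k,\mu)$ is the conditional mean of $\min\{1,\Lambda_{n^k}\}$ in episode $k$. Since $\min\{1,a\}\le\log_2(1+a)$ for $a\ge0$, this variable is at most
\[
4L^2\iota^2\sum_i\log_2\frac{n_i^{k+1}+1}{n_i^k+1}.
\]
The sum over $k$ telescopes to at most $4L^2\iota^3m$, which proves the first claim.

On $\mathcal E$, the choice of $\pi_k$ and Lemma~\ref{lem:change} give, for every $\pi$,
\begin{align*}
K_{n^k}(\pi,\tilde\mu^k)+\alpha\hat\Delta(\pi_k)
&\le\alpha\hat\Delta(\pi)+K_{n^k}(\pi_k,\tilde\mu^k)\\
&\le\alpha\hat\Delta(\pi)+3K_{n^k}(\pi_k,\mu)+e^{-\iota}.
\end{align*}
Taking $\pi=\pi_0$ and summing gives the second claim. For the third, combine the same display with
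\[
K_n(\pi,\mu)\le K_{n^k}(\pi,\mu)\le3K_{n^k}(\pi,\tilde\mu^k)+e^{-\iota}
\]
and average over $k$.
\end{proof}

\begin{lemma}\label{lem:linear}
On $\mathcal E$, for every $b$ and $\pi$,
\begin{equation}\label{eq:linear}
\big|F^\pi(\tilde\mu)+g^\pi\cdot(\mu-\tilde\mu)-J^\pi(\mu)\big|\le2\kappa(\pi)+3\omega^\pi,
\end{equation}
and the triple $\big(\Delta(\pi)+3\kappa(\pi)+3\omega^\pi,\ g^\pi,\ u^\pi\big)$ supports $J^*$ at $\mu$.
\end{lemma}

\begin{proof}
Clearly $F^\pi\le J^\pi$ on $\Theta$. When $\Lambda_n\le1$ we have $N_i=N_i^\circ$, so Lemma~\ref{lem:change} gives
\[
J^\pi(\mu)-F^\pi(\mu)\le K_n(\pi,\mu)+\E_\mu^\pi\min\Big\{1,\sum_i\frac{\min\{N_i^\circ,b_i\}}{b_i}\Big\}\le\kappa(\pi)+3\omega^\pi.
\]
The integrand of $F^\pi$ is determined by the episode stopped just before $\Lambda_n+\sum_iN_i/b_i$ would exceed $1$. That episode makes at most $\min\{N_i^\circ,b_i\}$ draws from source $i$. Hence Lemma~\ref{lem:taylor} applies to $F^\pi$ with $x=\tilde\mu$ and $u=u^\pi$. Moreover, by Lemma~\ref{lem:change},
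\[
\sum_iu_i^\pi(\mu_i-\tilde\mu_i)^2\le\frac{K_n(\pi,\tilde\mu)}{4\iota}\le\kappa(\pi).
\]
Taking $y=\mu$ in Lemma~\ref{lem:taylor} proves \eqref{eq:linear}. For general $y$, use $\frac12(y_i-\tilde\mu_i)^2\le(y_i-\mu_i)^2+(\mu_i-\tilde\mu_i)^2$ to get
\[
J^*(y)\ge F^\pi(y)\ge F^\pi(\tilde\mu)+g^\pi\cdot(y-\tilde\mu)-\sum_iu_i^\pi(y_i-\mu_i)^2-\kappa(\pi).
\]
Together with \eqref{eq:linear}, this is \eqref{eq:support}.
\end{proof}

Let $\Xi_j$ be the function given by Lemma~\ref{lem:iso} for $f=J^*$ and $\sigma=L^2/2^j$, with $6\lambda$ in place of $\lambda$. It does not depend on the data. Define
\[
\Gamma_j(\mu)=\min\big\{\Xi_j(\mu),\ \lambda\sqrt{5\iota m\sigma}\big\}.
\]
We now show that a cheap design exists. It is a fixed point: we perturb the parameters by exactly the errors that would remain after playing the resulting perturbed optimum.

\begin{lemma}\label{lem:design}
On $\mathcal E$, the optimal value $\mathcal C^*$ of \eqref{eq:design} satisfies
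\[
\mathcal C^*\le\eta+9\chi+\Gamma_j(\mu)+5\lambda m\sigma.
\]
\end{lemma}

\begin{proof}
Choose $\vartheta>0$ with $\vartheta\log|\Pi|\le\sigma$. Given $b$, draw $Z$, and then draw $\pi$ with probability proportional to $\exp(M^\pi(Z)/\vartheta)$. Expectations in this proof refer to this joint law, and $\nu$ is the law of $\pi$. The map
\[
b\mapsto\big(1+\E u_i^\pi/\sigma\big)_{i\le m}
\]
is continuous and sends $[1,1+tH]^m$ into itself. By Brouwer's theorem it has a fixed point $b$. The pair $(\nu,b)$ is feasible, and $\E\omega^\pi\le m\sigma$. Since $\E\max_{\pi'}M^{\pi'}(Z)\le\E M^\pi(Z)+\vartheta\log|\Pi|$, its cost satisfies
\begin{equation}\label{eq:cost}
\mathcal C:=\mathcal C(\nu,b)\le\lambda Q+2\lambda m\sigma,\qquad\text{where }Q:=\sum_i\frac{\E[g_i^\pi Z_i]}{\sqrt{b_i}}.
\end{equation}

Take the triples of Lemma~\ref{lem:linear}, add $\sigma$ to each $u_i^\pi$, and average over $\pi$ given $Z$. The resulting triples support $J^*$ at $\mu$. Their last entries lie in $[\sigma,\sigma e^\iota]$ and have means $\sigma b_i$. Lemma~\ref{lem:iso}, inequality \eqref{eq:eta} and Lemma~\ref{lem:cover} therefore give
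\begin{align*}
6\lambda Q&\le\E\big[\Delta(\pi)+3\kappa(\pi)+3\omega^\pi\big]+\Xi_j(\mu)\\
&\le3\E\hat\Delta(\pi)+2\eta+27\chi+3m\sigma+\Xi_j(\mu).
\end{align*}
Substitute this into \eqref{eq:cost} and use $\E\hat\Delta(\pi)\le\mathcal C$. Rearranging yields $\mathcal C\le\eta+9\chi+\Xi_j(\mu)+5\lambda m\sigma$.

Alternatively, Lemma~\ref{lem:taylor}, Jensen's inequality and \eqref{eq:entropy} give
\[
Q^2\le\sum_i\frac{\E[(u_i^\pi+\sigma)Z_i^2]}{b_i}\le5\iota m\sigma.
\]
Substituting this into \eqref{eq:cost} covers the other term in the definition of $\Gamma_j$.
\end{proof}

\begin{lemma}\label{lem:contract}
We have $\E\eta^+\le\frac14\eta+C\big(\Gamma_j(\mu)+\iota^3m\sigma\big)$.
\end{lemma}

\begin{proof}
Condition on Step~1 and assume that $\mathcal E$ holds. We first check that the target sample sizes are met. Suppose $b_i\ge2$. By the constraint in \eqref{eq:design}, the variable $\min\{N_i^\circ,b_i\}/b_i\in[0,1]$ has mean at least $1/(2t)$ under $\nu$ and $\tilde\mu$. By Lemma~\ref{lem:change}, its mean under $\mu$ is at least $1/(8t)$. Let $S$ be its sum over the $32\iota t$ independent episodes. Since $e^{-x}\le1-x/2$ on $[0,1]$,
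\[
\mathbb P(S<1)\le e\,\E e^{-S}\le e^{1-2\iota}\le e^{-\iota}.
\]
So, with probability at least $1-me^{-\iota}$, every source with $b_i\ge2$ is observed at least $\lceil b_i\rceil$ times. Call this event $\mathcal E'$.

For $b_i\ge2$, let $w_i$ be the centered mean of the first $\lceil b_i\rceil$ values of $X_i$ in the sequence for Step~2, whether or not they are read. For $b_i<2$, let $w_i=0$. The $w_i$ are independent. Define
\[
W_\pm=\max_\pi\Big[\pm\frac1\alpha(g^\pi-g^{\pi_0})\cdot w+\lambda\omega^\pi-\hat\Delta(\pi)\Big]\ge0.
\]
By (F3), $\E W_\pm\le\E_Z\max_\pi M^\pi(Z)\le\mathcal C^*$.

On $\mathcal E'$ we have $\hat\mu_i-\mu_i=w_i$ whenever $b_i\ge2$. The other coordinates contribute at most $\sum_{i:b_i<2}u_i^\pi\le2\omega^\pi$ in absolute value to $g^\pi\cdot(\hat\mu-\mu)$. By \eqref{eq:linear}, Lemma~\ref{lem:cover} and \eqref{eq:eta}, every $\pi$ satisfies
\begin{align*}
\big|\hat J^\pi-g^{\pi_0}\cdot w-J^\pi(\mu)\big|
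&\le\big|(g^\pi-g^{\pi_0})\cdot w\big|+5\omega^\pi+2\kappa(\pi)\\
&\le7\alpha\hat\Delta(\pi)+\alpha(W_++W_-)+18\chi\\
&\le\tfrac12\Delta(\pi)+E_0,
\end{align*}
where $E_0=7\alpha\eta+\alpha(W_++W_-)+18\chi$. It follows that $\max_\pi\hat J^\pi-g^{\pi_0}\cdot w$ is within $E_0$ of $J^*(\mu)$. The common shift $g^{\pi_0}\cdot w$ cancels in $\hat\Delta^+$, and truncation at $1$ cannot increase the error. Hence $\eta^+\le2E_0$ on $\mathcal E'$.

Since $\eta^+\le1$ always, its conditional mean on $\mathcal E$ is at most
\[
14\alpha\eta+4\alpha\mathcal C^*+36\chi+me^{-\iota}.
\]
Apply Lemma~\ref{lem:design} and note that $18\alpha=1/4$. Averaging over Step~1 with Lemma~\ref{lem:cover} and \eqref{eq:bad} finishes the proof.
\end{proof}

\subsection{The regret bound}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:structure}, \ref{as:observe} and \ref{as:smooth} hold, and let $\iota=\lceil4\log(4mHLT)\rceil$. For every $\rho$ and every $\rho$-smooth $q$, the algorithm satisfies
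\[
\E_{\mu\sim q}\Reg_T(\mu)\le C\rho L^2m\,\iota^5,\qquad
\E_{\mu\sim q}\E\,\Delta(\hat\pi)\le\frac{C\rho L^2m\,\iota^4}{T}.
\]
For every $\mu\in\Theta$, it also satisfies $\Reg_T(\mu)\le C\iota L\sqrt{mT}+CL^2m\,\iota^5$.
\end{theorem}

\begin{proof}
Let $\bar j$ be the last phase that is started. Phase $j$ has $(1+32\iota)2^j$ episodes, so
\[
\frac{T}{66\iota}\le2^{\bar j}\le1+\frac{T}{32\iota},\qquad\bar j+1\le\iota.
\]
Fix $\mu$, and let $\eta_j$ be the value of $\eta$ in phase $j$. Put
\[
a_j=2^j\,\E\eta_j,\qquad B_j=2^j\Gamma_j(\mu)+L^2m\iota^3.
\]
We have $a_0\le1$, and Lemma~\ref{lem:contract} gives
\begin{equation}\label{eq:recursion}
a_{j+1}\le\frac12a_j+CB_j.
\end{equation}

Consider phase $j$ on the event $\mathcal E$. By \eqref{eq:eta} and Lemma~\ref{lem:cover}, the regret of Step~1 is at most $2t\eta_j+6t\chi/\alpha$. By \eqref{eq:eta}, the conditional expected regret of Step~2 is at most $64\iota t(\mathcal C^*+\eta_j)$. Lemmas~\ref{lem:cover} and \ref{lem:design}, together with \eqref{eq:bad}, bound the expected regret of the phase by $C\iota(a_j+B_j)$. Summing and using \eqref{eq:recursion}, we obtain
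\[
\Reg_T(\mu)\le C\iota\sum_{j\le\bar j}B_j.
\]
Lemma~\ref{lem:iso} gives $\E_{\mu\sim q}B_j\le C\rho L^2m\iota^3$, which proves the first claim. By \eqref{eq:recursion}, the same bound holds for $\E_{\mu\sim q}a_{\bar j}$. Since $\Delta(\hat\pi)\le2\eta_{\bar j}$, the second claim follows. The last claim follows from $2^j\Gamma_j(\mu)\le CL\sqrt{\iota m2^j}$.
\end{proof}

\begin{remark}
By Markov's inequality, the regret is at most $100\,C\rho L^2m\iota^5$ on a set of parameters of $q$-measure at least $0.99$. The parameter is perturbed only once, before learning begins, and nothing is assumed about the shape of the optimal policy.
\end{remark}

In terms of discounted values, Theorem~\ref{thm:main} gives the following sample complexity.

\begin{corollary}\label{cor:samples}
Suppose Assumptions~\ref{as:structure}, \ref{as:observe} and \ref{as:smooth} hold, $\mu$ has a $\rho$-smooth density, and $0<\epsilon\le\beta$. Then $\tilde{\mathcal O}(\rho L^2m\beta^2/\epsilon)$ transitions suffice for $\E[V^*-V^{\hat\pi}]\le\epsilon$.
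\end{corollary}

\begin{proof}
Since $V^*-V^{\hat\pi}\le\beta(\Delta(\hat\pi)+1/T)$, it suffices to take $T=\tilde{\mathcal O}(\rho L^2m\beta/\epsilon)$ episodes. Each has $\lceil\beta\log T\rceil$ steps.
\end{proof}

The bound of \cite{shen} asks for $\tilde{\mathcal O}(L^2m^2\beta^4/\epsilon^2)$ observations of each parameter, and does not say how to obtain them without a generative model. The two guarantees are of different kinds. That of \cite{shen} concerns all action values at every parameter, for which the rate $\epsilon^{-2}$ is unavoidable. Corollary~\ref{cor:samples} concerns the learned policy, from the initial distribution, at typical parameters.

Finally, a standard two-point argument shows that Theorem~\ref{thm:main} is tight in $\rho$, $m$ and $T$, up to logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $\rho\ge2$ and $T\ge4m$. There are an episodic problem with $H=1$ and $L=4$, and a $\rho$-smooth $q$, such that every learner satisfies
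\[
\E_{\mu\sim q}\Reg_T(\mu)\ge\frac{\min\{\rho m,\sqrt{mT}\}}{88},\qquad
\E_{\mu\sim q}\E\,\Delta(\hat\pi)\ge\frac{\min\{\rho m,\sqrt{mT}\}}{88\,T}.
\]
This holds even if the learner knows $q$.
\end{theorem}

\begin{proof}
The initial state is a uniformly random index $i$. The agent guesses the outcome of a coin with bias $\mu_i\in[1/4,3/4]$, and $Y$ indicates a correct guess. Let $\rho_0=\min\{\rho,\sqrt{T/m}\}\ge2$. Take the $\mu_i$ independent and uniform on the interval of length $1/\rho_0$ centered at $1/2$.

Consider a policy chosen from at most $T$ episodes. Fix $i$, the other parameters, and $x=|\mu_i-1/2|$. The Kullback--Leibler divergence between the data under the two possible values of $\mu_i$ is at most $22x^2T/m$. Suppose $x\le x_0:=\sqrt{m/(44T)}$. By Pinsker's inequality, the policy then makes the inferior guess in state $i$ with probability at least $1/4$, averaged over the two values. That guess costs $2x/m$.

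The density of $x$ on $[0,x_0]$ is $2\rho_0$. Summing over $i$, the expected suboptimality is at least
\[
\int_0^{x_0}\rho_0x\,dx=\frac{\rho_0m}{88\,T}.
\]
This applies to $\hat\pi$ and to each of the $T$ policies played.
\end{proof}

To realize this problem as a discounted MDP, let the guess lead to an absorbing state with reward $1$ if it is correct and $0$ otherwise. This multiplies $Y$ by $\gamma-\gamma^{h_0}\ge\gamma-1/T$.

\section{Illustrative Examples}

The first example is the queuing system that motivated \cite{shen}.

\begin{example}
Consider a discrete-time queue with buffer size $B$ and $G$ heterogeneous servers, with the holding cost rescaled to a reward in $[0,1]$. Each transition tosses one coin for the arrival and one for each busy server, and the arrivals and departures are observed. Thus $m=d=G+1$. If all rates lie in $[a,1-a]$, then $L=1/a$.

There are $(B+1)4^G$ state-action pairs, and a slow server may be used only during rare excursions of the queue. For $\rho$-smooth rates, Theorem~\ref{thm:main} nevertheless bounds the expected total loss of discounted value over $T$ episodes by
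\[
C\rho\,a^{-2}\,\beta\,G\,\log^5(2G\beta T/a).
\]
The same bound holds for any network built from $\mathcal O(G)$ such observed arrival and service processes, whatever its topology and routing options. $\square$
\end{example}

The second example shows that the direct information in Assumption~\ref{as:observe} cannot be dropped, even when the structure is known and $m=1$.

\begin{example}
Let $\mu$ be uniform on $[1/4,3/4]$. One action pays $1/2$. The other tosses the coin three times and pays $1$ if the number of heads is odd, which has probability $1/2+4(\mu-1/2)^3$. If the tosses are observed, Theorem~\ref{thm:main} gives average regret $\mathcal O(\log^5T)$.

Suppose only the payoff is observed, and let $T\ge6$. Put $x=|\mu-1/2|$. For $x\le x_0:=(704T)^{-1/6}$, the divergence between the data under $\mu=1/2\pm x$ is at most $22T(4x^3)^2\le1/2$. As in Theorem~\ref{thm:lower}, each episode then loses $4x^3$ with probability at least $1/4$. Every learner therefore has average regret at least
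\[
\int_0^{x_0}4Tx^3\,dx=Tx_0^4\ge T^{1/3}/80.\qquad\square
\]
\end{example}

\section{Conclusion}

We determined, up to logarithmic factors, the smoothed regret of learning an MDP whose dynamics are known up to $m$ independent and observable sources of randomness. For fixed $L$, it is $\min\{\rho m,\sqrt{mT}\}$, whatever the size of the MDP. At typical parameters, the cost of ignorance is therefore proportional to the number of unknowns and almost independent of how long the system runs.

The main limitation is computational, since the algorithm optimizes over the whole policy class. We have not optimized the power of the logarithm or the dependence on $L$. The independence of the sources is used in an essential way in Lemma~\ref{lem:contract}. It remains open whether the linear dependence on $m$ survives correlated sources, and whether plain posterior sampling attains it.

\end{document}
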